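# Exact contraction rate of the pair-wise logit dynamic with a monotone utility and its breakdown under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized pair-wise logit dynamic describes players who compare their action with a random alternative through a κ-exponential function. Yoshioka and Tsujimura proved its well-posedness with a stability estimate that grows exponentially in time. We turn this estimate into exponential contraction for the classical noise κ = 0 and every bounded monotone utility that is Lipschitz continuous in the distribution of actions. The noise intensity is arbitrary, and neither a potential nor continuity in the action is needed. We also find the exact exponent: it is the smallest rate at which players leave an action at equilibrium. The key is a Lyapunov functional whose decay follows from an inequality among three actions. For a given monotone utility, the contraction persists for small κ. For each fixed κ in (0,1], however, some smooth monotone utility has at least three stationary states. In the contracting regime, the errors due to a change of κ, to discretization, and to the myopic limit of the associated mean field game are bounded uniformly in time. Finally, we prove that the unregularized utility of a fishing competition, whose monotonicity was left open, is monotone.

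**Keywords:** Pair-wise logit dynamics; Monotone games; Lyapunov functional; Exponential contraction; Mean field games

# 1. Introduction

## 1.1 Background

Under the pair-wise logit rule, a player draws an alternative action and adopts it with a probability that is a logistic function of the utility gain (e.g., Sandholm and Staudigl, 2018). Yoshioka and Tsujimura (2024) formulated this rule on a continuum of actions and replaced the exponential by a κ-exponential. The result is the generalized pair-wise logit (GPL) dynamic.

Their main result, Proposition 1 of that paper, gives unique solvability for Lipschitz utilities and bounds the growth of the distance between two solutions by $\exp(Ct)$. Their results on parameter continuity and discretization are accordingly confined to bounded time intervals, and their link to a mean field game (MFG) is heuristic. Their calibration to fisheries data, however, relies on a stationary state. Well-posedness has since been obtained for other logit models (e.g., Yoshioka and Tanaka, 2026).

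Monotonicity of the utility is the standard structural condition for long-time stability. It yields convergence of the ordinary logit dynamic and of other perturbed best response dynamics (Hofbauer and Sandholm, 2007; Lahkar and Riedel, 2015; Lahkar et al., 2022). It does the same for impartial pair-wise comparison dynamics (Hofbauer and Sandholm, 2009; Cheung, 2014). Passivity theory unifies these results (Fox and Shamma, 2013; Park et al., 2019), and Anderson et al. (2023) extended it to infinite action sets.

The pair-wise logit rule belongs to neither family. Its switching rates depend on the current action, unlike those of a perturbed best response. They are also positive toward worse actions, which violates the sign preservation assumed for pair-wise comparison dynamics. A free energy is available for reversible dynamics with a potential (Budhiraja et al., 2015), and large noise stabilizes the ordinary logit dynamic (Cianfanelli and Como, 2023). To our knowledge, global convergence of the pair-wise logit dynamic for general monotone utilities has not been established, even with finitely many actions.

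## 1.2 Objective and contribution

Our objective is to find the true growth or decay in the stability estimate of Yoshioka and Tsujimura (2024) when the utility is monotone. Throughout, utilities are bounded, measurable in the action, and Lipschitz continuous in the distribution.

We first record well-posedness in this class for all $\kappa\in[0,1]$ (**Proposition 1**); this step is routine. The main result is **Proposition 2**. For a monotone utility and $\kappa=0$, the Lipschitz constant of the solution map lies between $C^{-1}e^{-\gamma t}$ and $C(1+t)e^{-\gamma t}$, with an explicit $\gamma>0$. Exponential contraction persists for κ below a threshold that depends on the utility and the noise intensity. **Proposition 3** shows that neither the factor $1+t$ nor the restriction on κ can be removed.

We use monotonicity in the manner of Hofbauer and Sandholm (2009) and Fox and Shamma (2013). The new ingredients are a dissipation inequality for the pair-wise logit rule (**Lemmas 1** and **2**) and an argument that upgrades convergence to contraction at the exact rate.

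**Section 2** presents these results and their consequences for approximation. **Section 3** treats the myopic limit of the MFG. **Section 4** returns to the fisheries problems. **Section 5** concludes. All proofs are in **Appendix A**.

# 2. Mathematical model

## 2.1 Preliminary setting

Let $\Omega=[0,1]$. Let $\mathcal M$ be the space of finite signed Borel measures on Ω with the total variation norm $\|\cdot\|$. Its subspace of measures of total mass zero is $\mathcal M_0$, and the set of probability measures is $\mathcal P$. Let $\mathcal F$ be the Banach space of bounded Borel functions with the supremum norm $\|\cdot\|_\infty$. We write $\langle\phi,\mu\rangle=\int\phi\,\mathrm d\mu$. Integrals without limits are over Ω.

For a bounded Borel function $k$ on $\Omega\times\Omega$, set
$$(Q[k]\mu)(\mathrm dx)=\Big(\int k(z,x)\mu(\mathrm dz)\Big)\mathrm dx-\Big(\int k(x,y)\mathrm dy\Big)\mu(\mathrm dx).\tag{1}$$
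Then $Q[k]\mu\in\mathcal M_0$ and $\|Q[k]\mu\|\le2\sup|k|\,\|\mu\|$.

## 2.2 Utility and logit function

Every utility $U:\Omega\times\mathcal P\to\mathbb R$ in this paper is Borel in the action and satisfies, for some constants $\bar U$ and $L$,
$$\|U(\cdot,\mu)\|_\infty\le\bar U,\qquad\|U(\cdot,\mu)-U(\cdot,\nu)\|_\infty\le L\|\mu-\nu\|\qquad(\mu,\nu\in\mathcal P).\tag{2}$$
The utility is called *monotone* if
$$\langle U(\cdot,\mu)-U(\cdot,\nu),\mu-\nu\rangle\le0\qquad(\mu,\nu\in\mathcal P).\tag{3}$$

Let $e_\kappa(z)=(\kappa z+\sqrt{1+\kappa^2z^2})^{1/\kappa}$ for $0<\kappa\le1$, and $e_0(z)=e^z$. The logit function is
$$\sigma_\kappa(z)=\frac1{1+e_\kappa(-z)}=\sigma_0\Big(\int_0^z\frac{\mathrm dr}{\sqrt{1+\kappa^2r^2}}\Big).\tag{4}$$
The last expression shows that $0<\sigma_\kappa'\le1/4$ and that $\sigma_\kappa(z)$ is smooth in $(\kappa^2,z)$.

The following inequality is the basis of our analysis.

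***Lemma 1***

*Let $w_i,p_i>0$ for $i=1,2,3$. Set $a_{ij}=w_j/(w_i+w_j)$ and $\ell_{ij}=\ln(1+p_j/p_i)-\ln(1+w_j/w_i)$. Then*
$$a_{12}\ell_{23}+a_{13}\ell_{32}+(a_{23}-a_{32})(a_{13}\ell_{12}-a_{12}\ell_{13})\ge0.\tag{5}$$

## 2.3 GPL dynamic and Lyapunov functional

For $u\in\mathcal F$, let $A_u^\kappa=Q[k]$ with $k(x,y)=\sigma_\kappa(u(y)-u(x))$. Given a noise intensity $\eta>0$, the GPL dynamic is
$$\dot\mu_t=A^\kappa_{u_t}\mu_t,\qquad u_t=\eta^{-1}U(\cdot,\mu_t).\tag{6}$$
A solution is a curve in $\mathcal P$ that is continuously differentiable in $\mathcal M$.

We define a functional for $\kappa=0$. To handle singular initial conditions later, we allow any reference measure $\lambda\in\mathcal P$. For $u,p\in\mathcal F$ with $\inf p>0$, set
$$a(x,y)=\sigma_0(u(y)-u(x)),\qquad\ell(x,y)=\ln\Big(1+\frac{p(y)}{p(x)}\Big)-\ln\big(1+e^{u(y)-u(x)}\big),$$
$$j(x,y)=-p(x)\ell(x,y)-p(y)\ell(y,x),\qquad S(p,u)=\frac12\iint j\,\mathrm d\lambda^{\otimes2}.\tag{7}$$
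The ratio $j(x,y)/(p(x)+p(y))$ is the relative entropy between the two-point distributions proportional to $(p(x),p(y))$ and $(e^{u(x)},e^{u(y)})$. In particular, $j\ge0$.

The part of $S$ that depends on $u$ is the integrated switching rate used by Hofbauer and Sandholm (2009). The remaining part makes $S$ vanish when $p$ is proportional to $e^u$.

***Lemma 2***

*Assume $\int p\,\mathrm d\lambda=1$ and set $v(x)=\int\{p(z)a(z,x)-p(x)a(x,z)\}\lambda(\mathrm dz)$. The Fréchet derivatives of $S$ satisfy, for any $\phi\in\mathcal F$,*
$$\partial_uS[\phi]=\int\phi v\,\mathrm d\lambda,\qquad\partial_pS[v]\le-\iiint a(x,z)a(y,z)j(x,y)\,\mathrm d\lambda^{\otimes3}.\tag{8}$$
*Moreover,*
$$\frac12\Big(\int|v|\,\mathrm d\lambda\Big)^2\le S(p,u)\le1+2\|u\|_\infty.\tag{9}$$

In the language of Fox and Shamma (2013), (8) says that the pair-wise logit dynamic is δ-passive.

## 2.4 Well-posedness and contraction

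We write $T_t^\kappa\mu$ for the solution of (6) starting from μ. The best constant in the stability estimate is
$$\Lambda_\kappa(t)=\sup_{\mu,\nu\in\mathcal P,\ \mu\ne\nu}\frac{\|T_t^\kappa\mu-T_t^\kappa\nu\|}{\|\mu-\nu\|}.$$

***Proposition 1***

*Assume (2), and let $\kappa\in[0,1]$ and $\eta>0$. Then (6) has a unique solution on $[0,\infty)$ for each initial condition in $\mathcal P$, and $\Lambda_\kappa(t)\le e^{Lt/\eta}$.*

For comparison, the proof of Yoshioka and Tsujimura (2024) yields an exponent of order $\eta^{-1}e_\kappa(2\bar U/\eta)$.

To state the main result, set
$$\rho=\inf_{\mu\in\mathcal P}\int\sigma_0\Big(\frac{U(y,\mu)-\sup_xU(x,\mu)}\eta\Big)^2\mathrm dy\ \ge\ \sigma_0(-2\bar U/\eta)^2>0.\tag{10}$$

***Proposition 2***

*Assume (2) and (3), and let $\eta>0$.*

*(a) For $\kappa=0$, the dynamic has a unique stationary state $\pi\in\mathcal P$. For all $\mu\in\mathcal P$ and $t\ge0$,*
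$$\|T_t^0\mu-\pi\|\le\rho^{-1}\sqrt{2+4\bar U/\eta}\;e^{-\rho t}.\tag{11}$$

*(b) Set*
$$\gamma=\int\sigma_0\Big(\frac{U(y,\pi)-\sup_xU(x,\pi)}\eta\Big)\mathrm dy.\tag{12}$$
*There is a constant $C\ge1$, depending only on $\bar U/\eta$ and $L/\eta$, such that*
$$C^{-1}e^{-\gamma t}\le\Lambda_0(t)\le C(1+t)e^{-\gamma t}\qquad(t\ge0).\tag{13}$$

*(c) For each $\gamma'\in(0,\gamma)$, there are $\kappa_0\in(0,1]$ and $C'>0$, depending on $U$, η and $\gamma'$, such that*
$$\Lambda_\kappa(t)\le C'e^{-\gamma't}\qquad(t\ge0,\ 0\le\kappa\le\kappa_0).\tag{14}$$
*For each such κ, there is a unique stationary state, and it attracts all solutions.*

The number γ is the infimum over $x$ of the rate at which a player leaves $x$ at equilibrium. It depends on the interaction only through the equilibrium utility $U(\cdot,\pi)$. When $U$ does not depend on μ, the upper bound in (13) is the classical Doeblin estimate; Liu (1996) gave the analogous exact rate for the Metropolis independence sampler. The estimate (11) does not involve $L$.

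***Remark 1:*** Suppose that $U$ is also $L_U$-Lipschitz in $x$, as in Yoshioka and Tsujimura (2024). For $s\le1$, the points within distance $s$ of a maximizer of $U(\cdot,\mu)$ have measure at least $s$. Since $\sigma_0(-z)\ge e^{-z}/2$ and $\int_0^1e^{-zs}\mathrm ds\ge1/(1+z)$ for $z\ge0$, we obtain
$$\rho\ge\frac\eta{4\eta+8L_U},\qquad\gamma\ge\frac\eta{2\eta+2L_U}.$$
The order η is optimal, because $U=L_Ux$ gives $\rho\le\gamma\le\eta\ln2/L_U$.

The next result shows where Proposition 2 cannot be improved.

***Proposition 3***

*Let $\eta>0$.*

*(a) For each $\kappa\in(0,1]$, there is a smooth function $f$ on $\Omega\times\Omega$ such that $U(x,\mu)=\int f(x,y)\mu(\mathrm dy)$ is monotone, (6) has at least three stationary states, and $\Lambda_\kappa(t)\ge e^{ct}$ for some $c>0$ and all $t\ge0$.*

*(b) There is a utility satisfying (2) and (3), discontinuous in $x$, for which $\Lambda_0(t)\ge\frac18(1+t)e^{-\gamma t}$ for all $t\ge0$.*

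Thus $\kappa=0$ is the only value for which every monotone utility gives a globally stable GPL dynamic. The utility constructed for (a) even has a concave potential.

## 2.5 Parameter continuity and discretization

Contraction prevents approximation errors from accumulating.

***Proposition 4***

*Let $\mu_t$ and $\tilde\mu_t$ solve (6) with the data $(U,\kappa)$ and $(\tilde U,\tilde\kappa)$ and the same η. Assume that each utility satisfies (2), with its own constants. There is a constant $C$, depending only on $\bar U/\eta$, such that the following hold with*
$$r=\eta^{-1}\sup|\tilde U-U|+C|\tilde\kappa^2-\kappa^2|.$$

*(a) For all $t\ge0$, $\|\tilde\mu_t-\mu_t\|\le e^{Lt/\eta}(\|\tilde\mu_0-\mu_0\|+rt)$.*

*(b) If $U$ is monotone and $\kappa\le\kappa_0$, with the constants of Proposition 2(c), then*
$$\|\tilde\mu_t-\mu_t\|\le C'\big(e^{-\gamma't}\|\tilde\mu_0-\mu_0\|+r/\gamma'\big)\qquad(t\ge0).\tag{15}$$

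The utility $\tilde U$ need not be monotone. For monotone $U$, the choice $\tilde U=U$ and $\kappa=0$ gives $\sup_{t\ge0}\|T_t^{\tilde\kappa}\mu-T_t^0\mu\|=O(\tilde\kappa^2)$.

Next, let $U(x,\mu)=g(\int f(x,y)\mu(\mathrm dy))$ with Lipschitz $f$ and $g$. The $N$-cell scheme of Yoshioka and Tsujimura (2024, Eq. (21)) is (6) with $f$ replaced by its values at cell midpoints, so $\sup|\tilde U-U|=O(N^{-1})$. Under the assumptions of (b) and with a common initial condition, its error is $O(N^{-1})$ on the whole of $[0,\infty)$.

# 3. Connection to mean field game

## 3.1 Mean field formulation

Yoshioka and Tsujimura (2024, Section 3) let each player control the jump rate at a cost $F$ with $F'(a)=\eta\sigma_\kappa^{-1}(a)$ and $F(1/2)=0$. The Hamiltonian is
$$H(z)=\sup_{0<a<1}\{az-F(a)\}=\int_0^z\sigma_\kappa(r/\eta)\,\mathrm dr.$$
Their myopic scaling uses a horizon $h$ and the running utility $U/h$. For an initial distribution ν, the MFG system on $[0,h]$ is
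$$\begin{aligned}-\partial_s\Phi_s(x)&=\int H(\Phi_s(y)-\Phi_s(x))\,\mathrm dy+h^{-1}U(x,m_s),&\Phi_h&=0,\\ \partial_sm_s&=A^\kappa_{\Phi_s/\eta}m_s,&m_0&=\nu.\end{aligned}\tag{16}$$
We seek continuously differentiable curves Φ in $\mathcal F$ and $m$ in $\mathcal P$.

## 3.2 Myopic version

In model predictive control (Barker, 2019), the players solve (16) from the current distribution at every instant and apply the initial optimal rate. The population then follows (6) with the utility $U_h(x,\nu)=\Phi_0(x)$. We denote this solution by $\mu^h_t$.

***Proposition 5***

*Assume (2), $\kappa\in[0,1]$, $0<h\le1/2$ and $6Lh\le\eta$. Then (16) has a unique solution for each $\nu\in\mathcal P$, and $\mu_t^h$ is well defined. If $\mu_t$ solves (6) and $\mu_0^h=\mu_0$, then*
$$\|\mu_t^h-\mu_t\|\le\eta^{-1}(6\bar U+L)\,te^{Lt/\eta}\,h.$$
*If, in addition, $U$ is monotone and $\kappa\le\kappa_0$, then*
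$$\sup_{t\ge0}\|\mu_t^h-\mu_t\|\le\frac{C'(6\bar U+L)}{\eta\gamma'}\,h.$$

This justifies the heuristic limit at the level of the system (16); we do not consider finitely many players. Related limits with a large discount rate are known for MFGs with controlled drift (Bardi and Cardaliaguet, 2021; Cirant and Continelli, 2025).

# 4. Applications

For recreational fishing, Yoshioka and Tsujimura (2024, Eq. (46)) use a utility of the form
$$U(x,\mu)=-A_1x\Big(1+A_2\int y\,\mu(\mathrm dy)\Big)+(Wx)^{A_3}$$
with nonnegative parameters, and note that it is monotone. For a fixed normalized body weight $W$, it satisfies (2), so Proposition 2 applies. This includes their value $A_3=1/2$, for which $U$ is not Lipschitz in $x$.

For the casting-net competition, their utility (Eq. (48)) is
$$U(x,\mu)=-B_1x^2+B_2\int|x-y|^{B_3}\mu(\mathrm dy)+B_4\max\{\alpha-\mu([x,1]),0\}.\tag{17}$$
They regularize the last term to obtain continuity in $x$, and they leave the monotonicity of (17) open.

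***Proposition 6***

*Let $B_1,B_2,B_4\ge0$, $0<B_3<2$ and $0<\alpha<1$. Then (17) satisfies (2) and (3).*

Bayraktar and Zhang (2016, Remark 3.4) observed that smooth convex rewards of rank are monotone among absolutely continuous measures. Our proof uses the same convexity and allows the kink in (17) as well as atoms.

The parameter set with $\eta=0.05$ in Table 1 of Yoshioka and Tsujimura (2024) has $\kappa=0$ and $B_3=1$. For these parameters, the unregularized model therefore has a unique stationary state, which attracts all solutions exponentially. Their other two sets have $\kappa=1$. For those we obtain well-posedness without regularization, but we do not claim global stability.

# 5. Conclusion

For monotone utilities and the classical noise, we replaced the exponentially growing stability estimate of the GPL dynamic by a contraction estimate with the exact exponent. The contraction survives a small deformation of the noise, with a threshold that depends on the utility and the noise intensity. No positive κ is admissible for all monotone utilities. Determining the largest admissible κ for a given utility such as (17) remains open, as does the treatment of time-dependent utilities.

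# Appendix A. Proofs

Replacing $U$ by $U/\eta$, and Φ by $\Phi/\eta$, we assume $\eta=1$. The letter $C$ denotes constants depending only on $\bar U$ and $L$. By (1) and (4),
$$\|(A_u^\kappa-A_v^\kappa)\mu\|\le\|u-v\|_\infty\|\mu\|,\qquad\|(A_u^{\tilde\kappa}-A_u^\kappa)\mu\|\le C|\tilde\kappa^2-\kappa^2|\,\|\mu\|.\tag{18}$$
The second estimate requires $\|u\|_\infty\le\bar U$, and its constant depends only on $\bar U$.

The Fréchet derivative of $u\mapsto A_u^\kappa\mu$ is
$$M^\kappa_{u,\mu}\phi=Q\big[\sigma_\kappa'(u(y)-u(x))(\phi(y)-\phi(x))\big]\mu.$$
For $\|u\|_\infty\le\bar U$ and $\mu\in\mathcal P$, the operator $M^\kappa_{u,\mu}:\mathcal F\to\mathcal M_0$ is $C$-Lipschitz in $(\kappa^2,u,\mu)$.

***Proof of Lemma 1***

The left-hand side of (5) is continuous and symmetric in the indices 2 and 3, so we may assume $w_2<w_3$. Set
$$\omega=\frac{w_2}{w_3},\quad\theta=\frac{a_{12}}{a_{13}}=\omega\,\frac{w_1+w_3}{w_1+w_2},\quad d=a_{23}-a_{32}=\frac{1-\omega}{1+\omega},\quad r=\frac{p_2}{p_3},\quad\tau=\min\{r,\theta\}.$$
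Then $0<\omega<\theta<1$. After division by $a_{13}$, the claim is
$$\theta\ell_{23}+\ell_{32}+d(\ell_{12}-\theta\ell_{13})\ge0.$$

We have $\theta\ell_{23}+\ell_{32}=g_1(r)$, where
$$g_1(r)=(1+\theta)\ln\frac{1+r}{1+\omega}-\theta\ln\frac r\omega,\qquad g_1'(r)=\frac{r-\theta}{r(1+r)}.$$
Hence $g_1(r)\ge g_1(\tau)$.

Next, $1+p_2/p_1\ge\tau(1+p_3/p_1)+(1-\tau)$. Concavity of the logarithm gives
$$\ln(1+p_2/p_1)\ge\theta\ln\frac{\tau(1+p_3/p_1)}\theta+(1-\theta)\ln\frac{1-\tau}{1-\theta}.$$
With $(w,\omega)$ in place of $(p,\tau)$ this is an equality, because both fractions on the right then equal $1+w_2/w_1$. Subtracting that equality yields
$$\ell_{12}-\theta\ell_{13}\ge g_2(\tau):=\theta\ln\frac\tau\omega+(1-\theta)\ln\frac{1-\tau}{1-\omega}.$$

Finally, $g=g_1+dg_2$ satisfies $g(\omega)=0$ and
$$g'(\tau)=\frac{\theta-\tau}{\tau(1-\tau)}\Big(\frac{1-\omega}{1+\omega}-\frac{1-\tau}{1+\tau}\Big).$$
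On $(0,\theta)$ this derivative has the sign of $\tau-\omega$. Thus $g\ge0$ on $(0,\theta]$, which proves the claim. □

***Proof of Lemma 2***

All integrals are with respect to λ. The integrand $j$ is a smooth function of $p(x),p(y)>0$ and $u(x),u(y)$. Hence $S$ is Fréchet differentiable, and
$$\partial_uS[\phi]=\iint p(x)a(x,y)(\phi(y)-\phi(x))=\int\phi v,\qquad\partial_pS[v]=-\iint\ell(x,y)v(x).$$
By symmetry in $x$ and $y$,
$$\iiint a(x,z)a(y,z)j(x,y)=-2\iiint a(x,z)a(y,z)p(x)\ell(x,y).$$
Since $2a(y,z)-1=a(y,z)-a(z,y)$, it follows that
$$\begin{aligned}&-\partial_pS[v]-\iiint a(x,z)a(y,z)j(x,y)\\&\quad=\iiint\big\{p(z)a(z,x)+p(x)a(x,z)(2a(y,z)-1)\big\}\ell(x,y)\\&\quad=\iiint p(x)\big\{a(x,y)\ell(y,z)+(a(y,z)-a(z,y))a(x,z)\ell(x,y)\big\}.\end{aligned}$$
In the last step we renamed $(z,x,y)$ as $(x,y,z)$ in the first term.

Now symmetrize in $y$ and $z$. The braces become one half of the left-hand side of (5), with $(1,2,3)=(x,y,z)$ and $w=e^u$. Lemma 1 proves (8).

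For (9), set $b(x,y)=p(y)a(y,x)-p(x)a(x,y)$. Then
$$\frac{b(x,y)}{p(x)+p(y)}=\frac{e^{u(x)}}{e^{u(x)}+e^{u(y)}}-\frac{p(x)}{p(x)+p(y)}.$$
Pinsker's inequality on two points gives $2b^2\le(p(x)+p(y))j$. By the Cauchy–Schwarz inequality, $\int|v|\le\iint|b|\le\sqrt{2S}$. The upper bound follows from $S=-\iint p(x)\ell(x,y)$ and $-\ell\le\ln(1+e^{2\|u\|_\infty})$. □

***Proof of Proposition 1***

Let $t\mapsto u_t$ be continuous in $\mathcal F$. The linear equation $\dot m=A^\kappa_{u_t}m$ has a unique propagator on $\mathcal M$, which preserves total mass. It is positive because $A^\kappa_{u_t}+I$ is positive. It therefore has norm at most one.

Fix an initial condition. For $\nu\in C([0,T];\mathcal P)$, let $\Psi(\nu)$ solve the linear equation with $u_t=U(\cdot,\nu_t)$. Variation of constants, (2) and (18) give
$$\|\Psi(\nu)_t-\Psi(\nu')_t\|\le L\int_0^t\|\nu_s-\nu_s'\|\,\mathrm ds.$$
Some power of Ψ is thus a contraction. This proves existence and uniqueness on every $[0,T]$.

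Now let $\mu_t$ solve (6), and let $\nu_t$ be a $C^1$ curve in $\mathcal P$ with $\|\dot\nu_t-A^\kappa_{U(\cdot,\nu_t)}\nu_t\|\le r$. The same computation gives
$$\|\nu_t-\mu_t\|\le\|\nu_0-\mu_0\|+rt+L\int_0^t\|\nu_s-\mu_s\|\,\mathrm ds.$$
By Gronwall's lemma,
$$\|\nu_t-\mu_t\|\le e^{Lt}(\|\nu_0-\mu_0\|+rt).\tag{19}$$
Taking $r=0$ completes the proof. □

This proof is unchanged if Lebesgue measure in (1) is replaced by any $\lambda\in\mathcal P$. We also need the following form of Doeblin's argument.

***Lemma A1***

*Fix $\kappa\in[0,1]$, write $A_u=A_u^\kappa$, and set $\gamma(u)=\int\sigma_\kappa(u(y)-\sup u)\,\mathrm dy$ for $u\in\mathcal F$. Then*
$$\|e^{tA_u}\zeta\|\le e^{-\gamma(u)t}\|\zeta\|\qquad(\zeta\in\mathcal M_0).\tag{20}$$
*There is a unique $\Pi[u]\in\mathcal P$ with $A_u\Pi[u]=0$. Its density is bounded above and below by positive constants. With the inverse taken on $\mathcal M_0$,*
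$$\Pi[v]-\Pi[u]=(-A_v)^{-1}(A_v-A_u)\Pi[u],\qquad\|(-A_v)^{-1}\|\le1/\gamma(v).\tag{21}$$

***Proof of Lemma A1***

The kernel $k$ of $A_u$ satisfies $\tilde k(x,y):=k(x,y)-\sigma_\kappa(u(y)-\sup u)\ge0$. On $\mathcal M_0$ we have $A_u=Q[\tilde k]-\gamma(u)I$. Since $Q[\tilde k]$ generates a Markov semigroup, (20) follows.

For $\nu\in\mathcal P$, the derivative $e^{tA_u}A_u\nu$ of $e^{tA_u}\nu$ decays exponentially. Hence $e^{tA_u}\nu$ has a stationary limit $\Pi[u]$, which is unique by (20). By (1), its density is $\int k(z,x)\Pi[u](\mathrm dz)/\int k(x,y)\mathrm dy$, which has the stated bounds.

Finally, $-A_v(\Pi[v]-\Pi[u])=(A_v-A_u)\Pi[u]$ and $(-A_v)^{-1}=\int_0^\infty e^{tA_v}\mathrm dt$ on $\mathcal M_0$. □

For $\kappa=0$, the function $e^{u(x)}\sigma_0(u(y)-u(x))$ is symmetric in $x$ and $y$. By this detailed balance, $\Pi[u]$ has density proportional to $e^u$. Differentiating the identity $A^0_{u+\theta\phi}(e^{\theta\phi}\Pi[u])=0$ at $\theta=0$ gives
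$$M^0_{u,\Pi[u]}\phi=-A_u^0(\phi\,\Pi[u]).\tag{22}$$

***Proof of Proposition 2***

***First step: decay of the functional***

Let $\kappa=0$, $\mu\in\mathcal P$ and $0<\varepsilon<1$. Set $\lambda=(1-\varepsilon)\mathrm dx+\varepsilon\mu$. Let $\nu_t$ solve (6) with λ in place of Lebesgue measure, starting from $\nu_0=(1-\varepsilon)\mu+\varepsilon\lambda$. Write $u_t=U(\cdot,\nu_t)$.

The measure $\nu_0$ has a λ-density $p_0\in\mathcal F$ with $p_0\ge\varepsilon$. Solve the linear equation $\dot p_t=v_t$ in $\mathcal F$, where $v_t$ is formed from $(p_t,u_t)$ as in Lemma 2. Uniqueness for the linear equation gives $\nu_t=p_t\lambda$, and positivity gives $p_t\ge\varepsilon e^{-t}$.

Put $S_t=S(p_t,u_t)$. Since $\|\dot\nu_t\|\le2$, we have $\|u_{t+\tau}-u_t\|_\infty\le2L\tau$. As $\tau\downarrow0$, the identity in (8) therefore gives
$$\begin{aligned}S_{t+\tau}-S_t&=\tau\,\partial_pS[v_t]+\langle u_{t+\tau}-u_t,\dot\nu_t\rangle+o(\tau)\\&=\tau\,\partial_pS[v_t]+\tau^{-1}\langle u_{t+\tau}-u_t,\nu_{t+\tau}-\nu_t\rangle+o(\tau).\end{aligned}$$
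The middle term is nonpositive by (3). By (10), $\int a(x,z)a(y,z)\lambda(\mathrm dz)\ge(1-\varepsilon)\rho$ for all $x,y$. By (8), the upper right derivative of the continuous function $S_t$ is thus at most $-2(1-\varepsilon)\rho S_t$. With (9), we obtain
$$\|\dot\nu_t\|\le\sqrt{2S_t}\le\sqrt{2+4\bar U}\,e^{-(1-\varepsilon)\rho t}.$$

***Second step: proof of (a)***

Since $\|\lambda-\mathrm dx\|\le2\varepsilon$, the curve $\nu_t$ satisfies the original equation (6) up to a residual of norm at most $4\varepsilon$. By (19), $\nu_t\to\mu_t:=T_t^0\mu$ as $\varepsilon\to0$. The equations then give $\dot\nu_t\to\dot\mu_t$, and so
$$\|\dot\mu_t\|\le\sqrt{2+4\bar U}\,e^{-\rho t}.$$
Thus $\mu_t$ converges to some $\pi\in\mathcal P$ with the bound (11). The limit is stationary by continuity of the right-hand side of (6).

If $\pi_1$ and $\pi_2$ are stationary, their densities $q_i$ are proportional to $e^{U(\cdot,\pi_i)}$. Hence (3) gives $\int(\ln q_1-\ln q_2)(q_1-q_2)\,\mathrm dx\le0$, and $\pi_1=\pi_2$.

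***Third step: the lower bound in (13)***

Let $\mu_t$ start from the point mass at $x$, and write $u_t=U(\cdot,\mu_t)$ and $u^*=U(\cdot,\pi)$. By (1),
$$\mu_t(\{x\})=\exp\Big(-\int_0^t\int\sigma_0(u_s(y)-u_s(x))\,\mathrm dy\,\mathrm ds\Big).$$
The inner integral is at most $b^*(x)+\frac L2\|\mu_s-\pi\|$, where $b^*(x)=\int\sigma_0(u^*(y)-u^*(x))\,\mathrm dy$. Since π has no atoms, $\|\mu_0-\pi\|=2$ and $\|\mu_t-\pi\|\ge2\mu_t(\{x\})$.

By (10) and (11), it follows that $\Lambda_0(t)\ge C^{-1}e^{-b^*(x)t}$. This gives the lower bound, because $\inf_xb^*(x)=\gamma$.

***Fourth step: a spectral estimate***

Write $A=A^0_{u^*}$ and
$$Gg(x)=\int\sigma_0(u^*(y)-u^*(x))(g(y)-g(x))\,\mathrm dy.$$
By detailed balance, $A(g\pi)=(Gg)\pi$, and $G$ is bounded and self-adjoint in $L^2(\pi)$. Denote the inner product and norm of that space by $(\cdot,\cdot)_\pi$ and $|\cdot|_\pi$. Set
$$E(g)=-(g,Gg)_\pi=\frac12\iint\sigma_0(u^*(y)-u^*(x))(g(y)-g(x))^2\,\mathrm dy\,\pi(\mathrm dx).$$
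We claim that
$$\gamma E(g)\le|Gg|_\pi^2\le2E(g)\qquad(g\in\mathcal F).\tag{23}$$
The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, we may assume $\langle g,\pi\rangle=0$ and $|g|_\pi=1$. The spectral theorem, Jensen's inequality and (20) give
$$e^{-tE(g)}\le(g,e^{tG}g)_\pi=\langle g,e^{tA}(g\pi)\rangle\le\|g\|_\infty e^{-\gamma t}.$$
Letting $t\to\infty$ shows that $E(g)\ge\gamma$. Hence $|Gg|_\pi^2\ge E(g)^2\ge\gamma E(g)$.

***Fifth step: the difference of two solutions***

Let $\kappa\in[0,1]$, and let $\mu_t^1,\mu_t^2$ solve (6) with different initial conditions. Set $u^i=U(\cdot,\mu^i)$, $\delta=\mu^1-\mu^2$ and $\phi=u^1-u^2$. Then $\|\phi\|_\infty\le L\|\delta\|$ and $\langle\phi,\delta\rangle\le0$. By (22),
$$\dot\delta=A(\delta-\phi\pi)+R,\qquad R=(A^\kappa_{u^1}-A)\delta+\int_0^1\big(M^\kappa_{u^2+\theta\phi,\mu^2}-M^0_{u^*,\pi}\big)\phi\,\mathrm d\theta.$$
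By (18) and the Lipschitz continuity of $M$, the remainder $R_t\in\mathcal M_0$ satisfies
$$\|R_t\|\le\epsilon(t)\|\delta_t\|,\qquad\epsilon(t)=C\big(\|\mu_t^1-\pi\|+\|\mu_t^2-\pi\|+\kappa^2\big).\tag{24}$$

We split δ into two parts. Let $g$ solve $\dot g=Gg+\phi$ in $\mathcal F$ with $g_0=0$. Put $\xi=-(Gg)\pi$ and $\zeta=\delta-\xi$. Then $\dot\xi=A(\xi-\phi\pi)$, so $\dot\zeta=A\zeta+R$ and $\zeta_0=\delta_0$.

Fix $T>0$. By (20),
$$\|\zeta_t\|\le ne^{-\gamma t}\quad(t\le T),\qquad n=\|\delta_0\|+\int_0^Te^{\gamma s}\|R_s\|\,\mathrm ds.$$
Monotonicity gives $\langle\phi,\xi\rangle\le-\langle\phi,\zeta\rangle\le L\|\delta\|\|\zeta\|$. For $E=E(g_t)$, (23) therefore yields
$$\dot E=-2|Gg|_\pi^2+2\langle\phi,\xi\rangle\le-2\gamma E+2L\|\delta\|\|\zeta\|,\qquad\|\xi\|\le|Gg|_\pi\le\sqrt{2E}.$$

Set $Y=(n^2+2e^{2\gamma t}E)^{1/2}$. On $[0,T]$ we have $e^{\gamma t}\|\delta_t\|\le\sqrt2\,Y$, and hence $\dot Y\le2\sqrt2Ln$. Since $Y_0=n$, we obtain $e^{\gamma T}\|\delta_T\|\le(2+4LT)n$.

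This holds for every $T$. Insert (24) and apply Gronwall's lemma to $e^{\gamma t}\|\delta_t\|/(2+4Lt)$. The result is
$$\|\delta_t\|\le(2+4Lt)e^{-\gamma t}\exp\Big(\int_0^t(2+4Ls)\epsilon(s)\,\mathrm ds\Big)\|\delta_0\|.\tag{25}$$

***Sixth step: proof of (b) and (c)***

If $\kappa=0$, then $\epsilon(s)\le Ce^{-\rho s}$ by (11). The integral in (25) is at most $C$, which completes (b).

For general κ, (18) and (19) give $\|T_s^\kappa\mu-T_s^0\mu\|\le C\kappa^2se^{Ls}$. Hence (25) implies
$$\Lambda_\kappa(T)\le C(1+T)\exp(-\gamma T+C_T\kappa^2),$$
where $C$ is independent of $T$ and κ, and $C_T$ is independent of κ.

Choose $T$ with $C(1+T)e^{-\gamma T}<e^{-\gamma'T}$. Then choose $\kappa_0>0$ so that $\Lambda_\kappa(T)\le e^{-\gamma'T}$ for all $\kappa\le\kappa_0$. The semigroup property and Proposition 1 give (14) with $C'=e^{(L+\gamma')T}$.

The contraction $T_T^\kappa$ has a unique fixed point in $\mathcal P$. This point is stationary because $T_T^\kappa$ commutes with every $T_t^\kappa$, and it attracts all solutions by (14). □

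***Proof of Proposition 3***

In both parts $U$ is affine in μ, so the right-hand side of (6) extends to a $C^1$ vector field on $\mathcal M$. Let $J$ be its derivative at a stationary state π. The derivative of the time-$t$ map at π is $e^{tJ}$. Therefore
$$\Lambda_\kappa(t)\ge\|e^{tJ}\zeta\|/\|\zeta\|\tag{26}$$
whenever $\zeta\ne0$ and $\pi+\theta\zeta\in\mathcal P$ for small $\theta>0$.

***First step for (a): a negative response***

Fix $\kappa\in(0,1]$ and set $q=1/\kappa$. We construct $u^0,u^1\in\mathcal F$ with
$$\langle u^1-u^0,\Pi[u^1]-\Pi[u^0]\rangle<0.\tag{27}$$

Divide Ω into intervals $I_1,I_2,I_3$ of lengths $d,d,\varepsilon$, where $d=(1-\varepsilon)/2$. For $b_1>b_2>0$ and $K>0$, let $u$ take the values $-Kb_1,-Kb_2,0$ on these intervals. Write $m_i=\Pi[u](I_i)$ and $\sigma=\sigma_\kappa$. Stationarity on $I_3$ and on $I_1$ reads
$$\varepsilon\{m_1\sigma(Kb_1)+m_2\sigma(Kb_2)\}=d\,m_3\{\sigma(-Kb_1)+\sigma(-Kb_2)\},$$
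$$m_1\{d\,\sigma(K(b_1-b_2))+\varepsilon\sigma(Kb_1)\}=d\{m_2\sigma(-K(b_1-b_2))+m_3\sigma(-Kb_1)\}.$$

Let $K\to\infty$ and put $c_K=(2\kappa K)^{-q}$. For each $b>0$, we have $\sigma(Kb)\to1$ and $\sigma(-Kb)/c_K\to b^{-q}$. The two equations give, in turn,
$$\frac{m_1+m_2}{c_K}\to\frac d\varepsilon(b_1^{-q}+b_2^{-q}),\qquad\frac{m_1}{c_K}\to\frac d{d+\varepsilon}b_1^{-q}.$$

Choose $\tau\in(0,1)$ so small that $D=2^{-q}+(1+\tau)^{-q}-3^{-q}-1>0$. Let $u^0$ correspond to $(b_1,b_2)=(3,1)$, and $u^1$ to $(2,1+\tau)$. Then $u^1-u^0$ takes the values $K,-\tau K,0$. The left-hand side of (27), divided by $Kc_K$, tends to
$$(1+\tau)\frac d{d+\varepsilon}(2^{-q}-3^{-q})-\frac{\tau dD}\varepsilon.$$
This is negative for small ε. Fixing such an ε and then a large $K$ proves (27).

We may also take $u^0$ and $u^1$ smooth. Indeed, let uniformly bounded smooth functions $v_n$ converge to $u$ almost everywhere. The numbers $\gamma(v_n)$ are bounded away from zero, and $\Pi[u]$ has a density. Hence (21) and dominated convergence give $\|\Pi[v_n]-\Pi[u]\|\to0$. The strict inequality (27) therefore survives the approximation.

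***Second step for (a): the utility***

Put $\phi=u^1-u^0$. By (21), the function $\theta\mapsto\langle\phi,\Pi[u^0+\theta\phi]\rangle$ is differentiable. By (27), its derivative is negative at some $\theta_0\in(0,1)$.

Set $u=u^0+\theta_0\phi$, $\pi=\Pi[u]$, $A=A_u^\kappa$ and $M=M^\kappa_{u,\pi}$. With inverses taken on $\mathcal M_0$, define
$$\Gamma(c)=\langle\phi,(c-A)^{-1}M\phi\rangle\qquad(c\ge0).$$
By (20), Γ is continuous and tends to zero as $c\to\infty$. By (21), $\Gamma(0)$ is the negative derivative just found. Choose $\beta>-1/\Gamma(0)$. Then $\beta\Gamma(c)=-1$ for some $c>0$.

Define
$$U(x,\mu)=u(x)-\beta\phi(x)\langle\phi,\mu-\pi\rangle.$$
This utility has the smooth kernel $f(x,y)=u(x)-\beta\phi(x)(\phi(y)-\langle\phi,\pi\rangle)$. It is monotone, because the left-hand side of (3) equals $-\beta\langle\phi,\mu-\nu\rangle^2$. The state π is stationary, and $J\zeta=A\zeta-\beta\langle\phi,\zeta\rangle M\phi$.

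Take $\zeta=(c-A)^{-1}M\phi$. Then $\beta\langle\phi,\zeta\rangle=-1$, so $\zeta\ne0$ and $J\zeta=c\zeta$. The equation $(c-A)\zeta=M\phi$ and (1) show that ζ has a bounded density. Since the density of π is bounded away from zero, (26) applies and gives $\Lambda_\kappa(t)\ge e^{ct}$.

Finally, $\Pi[u+\theta\phi]$ is stationary for (6) whenever
$$\theta+\beta\langle\phi,\Pi[u+\theta\phi]-\pi\rangle=0.$$
The left-hand side is continuous in θ and tends to $\pm\infty$ as $\theta\to\pm\infty$. It vanishes at zero with derivative $1+\beta\Gamma(0)<0$. It therefore has a positive root and a negative root as well. The three stationary states differ, because they give different integrals of φ.

***Proof of (b)***

Let $\phi(x)=2x-1$ and
$$U(x,\mu)=\phi(x)\mu(\{0\})-\mathbb 1_{\{0\}}(x)\langle\phi,\mu\rangle.$$
This utility satisfies (2), and it satisfies (3) with equality. We have $\pi=\mathrm dx$, $U(\cdot,\pi)=0$ and $\gamma=1/2$. By (22), $J\zeta=-\zeta/2+\frac12\zeta(\{0\})\phi\,\mathrm dx$ on $\mathcal M_0$.

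Let ζ be the point mass at 0 minus $\mathrm dx$. Then $e^{tJ}\zeta=e^{-t/2}(\zeta+\frac t2\phi\,\mathrm dx)$. Test this measure against the function equal to 1 at 0 and to $\operatorname{sign}\phi$ elsewhere. This gives $\|e^{tJ}\zeta\|\ge(1+t/4)e^{-t/2}$. Since $\|\zeta\|=2$, (26) proves the claim. □

***Proof of Proposition 4***

By (18), the curve $\tilde\mu_t$ satisfies the equation with the data $(U,\kappa)$ up to a residual of norm at most $r$. Part (a) is therefore (19).

For (b), set $\tau=t/n$ and $t_k=k\tau$. Then
$$\tilde\mu_t-T_t^\kappa\tilde\mu_0=\sum_{k=1}^n\big(T^\kappa_{t-t_k}\tilde\mu_{t_k}-T^\kappa_{t-t_k}T^\kappa_\tau\tilde\mu_{t_{k-1}}\big).$$
By (14) and (19), the $k$th term has norm at most $C'e^{-\gamma'(t-t_k)}r\tau e^{L\tau}$. Letting $n\to\infty$ gives $\|\tilde\mu_t-T_t^\kappa\tilde\mu_0\|\le C'r/\gamma'$. Applying (14) to $T_t^\kappa\tilde\mu_0-\mu_t$ completes the proof. □

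***Proof of Proposition 5***

The function $H$ is 1-Lipschitz and $H(0)=0$. The integral term in the first equation of (16) is thus 2-Lipschitz on $\mathcal F$ and vanishes at zero. For each $m\in C([0,h];\mathcal P)$, that equation has a unique solution. Since $h\le1/2$, Gronwall's lemma gives
$$\sup_s\|\Phi_s\|_\infty\le e\bar U,\qquad\sup_s\|\Phi_s-\Phi_s'\|_\infty\le eL\sup_s\|m_s-m_s'\|.$$

Let $\hat m$ solve the second equation of (16) with this Φ. By (18) and variation of constants,
$$\sup_s\|\hat m_s-\hat m_s'\|\le\|\nu-\nu'\|+eLh\sup_s\|m_s-m_s'\|.$$
Since $eLh\le1/2$, the map $m\mapsto\hat m$ is a contraction for each ν, and (16) is uniquely solvable. The same estimates show that $U_h$ satisfies (2) with the constants $e\bar U$ and $2eL$. Hence $\mu^h$ is well defined by Proposition 1.

Integrating the first equation of (16) and using $\|m_s-\nu\|\le2s$, we find
$$\|U_h(\cdot,\nu)-U(\cdot,\nu)\|_\infty\le2e\bar Uh+\frac1h\int_0^h2Ls\,\mathrm ds\le(6\bar U+L)h.$$
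Both estimates now follow from Proposition 4. □

***Proof of Proposition 6***

Condition (2) holds with $\bar U=B_1+B_2+B_4$ and $L=B_2+B_4$. Let $\delta=\mu-\nu$. The first term of (17) does not contribute to (3).

For $0<B_3<2$, we have $|z|^{B_3}=c\int_0^\infty(1-\cos rz)r^{-1-B_3}\mathrm dr$ with some $c>0$. Since $\delta(\Omega)=0$,
$$\iint|x-y|^{B_3}\delta(\mathrm dx)\delta(\mathrm dy)=-c\int_0^\infty\Big|\int e^{\mathrm irx}\delta(\mathrm dx)\Big|^2\frac{\mathrm dr}{r^{1+B_3}}\le0.$$

For the last term, set $I_\theta=\{x\in\Omega:(\nu+\theta\delta)([x,1])<\alpha\}$ for $0\le\theta\le1$. Since $\nu+\theta\delta$ is a probability measure, $I_\theta$ is empty or an interval containing 1. We have
$$\max\{\alpha-\mu([x,1]),0\}-\max\{\alpha-\nu([x,1]),0\}=-\delta([x,1])\int_0^1\mathbb 1_{I_\theta}(x)\,\mathrm d\theta.$$
By the symmetry of $\delta\otimes\delta$,
$$\int_{I_\theta}\delta([x,1])\,\delta(\mathrm dx)=(\delta\otimes\delta)\{(x,y)\in I_\theta^2:y\ge x\}=\frac12\delta(I_\theta)^2+\frac12\sum_{x\in I_\theta}\delta(\{x\})^2\ge0.$$
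Integrating in θ shows that the last term of (17) also contributes a nonpositive amount to (3). □
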